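\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\intX}{\operatorname{int}X}

\title{Variance-reduced cutting planes for convex and weakly convex sample functions: dimension and noise costs add when samples can be queried twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient methods pay polynomially for the upper curvature, or the Lipschitz constant, of the objective. Cutting plane methods do not, but their known bounds under bounded variance multiply the noise term by the dimension. We show that this product becomes a sum when the sample functions are convex and each sample can be queried at two points. For a convex body in $\R^n$ of diameter $D_X$, an objective of range at most $V$, and gradient variance at most $\sigma^2$, our variance-reduced cutting plane (VR-CP) method reaches expected optimality gap $\epsilon\le V$ with an expected number of
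$\cO(n\log(2V/\epsilon)+\sigma^2D_X^2/\epsilon^2)$
stochastic subgradients. On cubes, and for small $\epsilon/V$, this is optimal up to a universal constant. The analysis extends to sample functions whose mean negative curvature is at most $l$. For $L$-smooth objectives it yields a unified convex and nonconvex bound of $\widetilde\cO((n+\sigma^2/\epsilon^2)(1+l^2D_X^2/\epsilon^2))$ for finding an $\epsilon$-stationary point, in which $L$ appears only inside logarithms. All results concern oracle complexity.
\end{abstract}

\section{Introduction}

Many objectives in learning and simulation are far steeper than they are noisy or nonconvex. We study the problem
\begin{equation}\label{prob}
f^*:=\min_{x\in X}\{f(x):=\E[\cF(x,\xi)]\},
\end{equation}
where $X\subset\R^n$ is convex and compact, with nonempty interior and diameter $D_X$. The function $f$ is continuous, $x^*$ is a minimizer, and $V$ is a known bound on $\max_X f-f^*$. An oracle returns a (sub)gradient $\cG(x,\xi)$ of $\cF(\cdot,\xi)$ with variance at most $\sigma^2$. As is usual in variance reduction, the same sample $\xi$ may be used at two points.

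Suppose that $f$ has upper curvature $L$ and lower curvature $l$, so that $\nabla f$ is $L$-Lipschitz and $f+\frac l2\|\cdot\|^2$ is convex. Lan, Li and Xu \cite{LLX} showed that stochastic projected gradient finds an $\epsilon$-stationary point with
\begin{equation}\label{spg}
\cO\Big(\tfrac{LD_X}{\epsilon}+\tfrac{LlD_X^2}{\epsilon^2}+\tfrac{LD_X\sigma^2}{\epsilon^3}+\tfrac{LlD_X^2\sigma^2}{\epsilon^4}\Big)
\end{equation}
samples. This bound is unified, in the sense that it becomes a convex rate at $l=0$. With two queries per sample they save a factor $\sigma/\epsilon$ in the last two terms, at the price of replacing $L$ by a mean-squared smoothness constant. Their motivation is that $L$ often far exceeds $l$, yet $L$ multiplies every term of \eqref{spg}. Acceleration and regularization weaken this dependence \cite{Lan12,AZ,Foster,LOZ}, but it stays polynomial. Polynomial dependence on the smoothness or Lipschitz constant is in fact unavoidable for dimension-free bounds; see \cite{NY} for convex problems and \cite{LiPan} for nonsmooth weakly convex ones.

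Without noise there is a classical alternative. The center of gravity method \cite{Levin,Newman} minimizes a convex function with $\cO(n\log(V/\epsilon))$ subgradients, however steep it is. With noise, $\Omega(\sigma^2D_X^2/\epsilon^2)$ samples are needed even for linear objectives \cite{NY}. The best one can hope for is therefore the sum of these two quantities.

The known methods do not attain this sum. For an $M$-Lipschitz convex objective, stochastic approximation needs $\cO((M^2+\sigma^2)D_X^2/\epsilon^2)$ samples \cite{NJLS}. For a smooth one, its accelerated version needs $\cO(\sqrt{LD_X^2/\epsilon}+\sigma^2D_X^2/\epsilon^2)$ \cite{Lan12}. Cutting plane methods face a different obstacle: a noisy cut can exclude $x^*$ by a margin of order $\sigma D_X$. The usual remedy is to average a large batch for every cut \cite{GZ}, \cite[Appendix G.2]{AllDim}. Under bounded variance this leads to
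\begin{equation}\label{batched}
\widetilde\cO\big(n+n\,\sigma^2D_X^2/\epsilon^2\big)
\end{equation}
samples \cite{MOSZ}. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}, whose work is the closest to ours, remove the factor $n$ from the noise term when the noise is isotropic, that is, of order $\sigma/\sqrt n$ in every direction with high probability. They leave open whether this can be done under bounded variance.

\subsection{Contributions and organization}

We obtain the additive bound under bounded variance, with no isotropy or tail condition. In exchange we use two features of \eqref{prob} that the oracle of \cite{MOSZ} lacks: a sample can be queried twice, and the sample functions have bounded lower curvature.

Firstly, for convex sample functions, we propose a variance-reduced cutting plane (VR-CP) method that achieves $\E[f(\hat x)]-f^*\le\epsilon$ with
\begin{equation}\label{main_bound}
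\cO\Big(n\log\tfrac{2V}{\epsilon}+\tfrac{\sigma^2D_X^2}{\epsilon^2}\Big)
\end{equation}
oracle calls in expectation (Theorem~\ref{thm_convex}). The constant is universal, and $f$ need not be smooth or Lipschitz. When $X$ is a cube and $\epsilon/V$ is small, \eqref{main_bound} matches the classical lower bounds with no logarithmic gap.

Secondly, we allow nonconvex sample functions. Let $l$ bound the mean of their negative curvature (Assumption~\ref{ass_curv}). If $f$ is $\mu$-strongly convex, VR-CP needs
\[
\cO\Big(\big(1+\tfrac l\mu\big)^2n\log\tfrac{2V}{\epsilon}+\tfrac{\sigma^2}{\mu\epsilon}\Big)
\]
calls in expectation (Theorem~\ref{thm_main}). Nonconvexity of the samples thus leaves the noise term unchanged.

Thirdly, under the same assumption, we treat $L$-smooth objectives that may be nonconvex. A proximal version of VR-CP makes the projected gradient at most $\epsilon$ in root mean square with
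\begin{equation}\label{unified}
\cO\Big(n\Lambda_L^2+\tfrac{\sigma^2\Lambda_L^3}{\epsilon^2}+\tfrac{n\Lambda_L\,l^2D_X^2}{\epsilon^2}+\tfrac{l^2D_X^2\sigma^2}{\epsilon^4}\Big),
\qquad
\Lambda_L:=\log\Big(2+\tfrac{V}{\epsilon D_X}+\tfrac{(L+l)D_X}{\epsilon}\Big),
\end{equation}
calls in expectation (Theorem~\ref{thm_nonconvex}). This bound is unified like \eqref{spg}, but the upper curvature enters only through $\Lambda_L$ and is absent from the last term. Note that $l$ here refers to the samples, whereas in \eqref{spg} it refers only to $f$.

The method draws on three known ideas. Gradient differences taken against an anchor point come from SVRG \cite{JZ} and its streaming version \cite{FGKS}. Querying the mean of a log-concave density is the continuous exponential weights method; see \cite{HEK}. Nonnegativity of sample Bregman divergences was used in \cite{CLY} to bound the sample complexity of empirical risk minimization. What is new is the use of the gradient difference as a \emph{cut}. Its expected violation at $x^*$ is controlled by the quality of the anchor, whatever $\sigma$ and $L$ may be. We charge this violation to the progress that produced the anchor.

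Section~\ref{sec_convex} presents VR-CP, its analysis and its optimality. Section~\ref{sec_nonconvex} treats nonconvex problems, and Section~\ref{sec_conc} discusses limitations.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma:=\sqrt{\ip{v}{\Sigma v}}$, $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$. Logarithms are natural, and $c/0:=+\infty$ for $c>0$. The notation $\cO$ hides universal constants, and $\widetilde\cO$ also hides logarithms. A density $p$ is $\beta$-strongly log-concave if $p(u)e^{\beta\|u\|^2/2}$ is log-concave. The relative entropy is denoted by $\KL(\cdot\|\cdot)\ge0$. For $L$-smooth $f$, the projected gradient is
\[
g_X(x):=L\big(x-\Pi_X(x-\nabla f(x)/L)\big),
\]
where $\Pi_X$ is the Euclidean projection onto $X$.

\section{Variance-reduced cutting plane method for convex stochastic optimization}\label{sec_convex}

The maps $\cF$ and $\cG$ are jointly measurable, and samples are drawn independently. One oracle call is one evaluation of $\cG$ at a point of $\intX$. Our methods never evaluate $\cF$, and they use each sample at no more than two points.

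\begin{assumption}[Bounded variance]\label{ass_var}
For all $x\in\intX$, the mean $g(x):=\E[\cG(x,\xi)]$ exists and $\E\|\cG(x,\xi)-g(x)\|^2\le\sigma^2$.
\end{assumption}

For $u\in X$ and $x\in\intX$, define
\begin{align*}
B_\xi(u,x)&:=\cF(u,\xi)-\cF(x,\xi)-\ip{\cG(x,\xi)}{u-x},\\
B(u,x)&:=\E[B_\xi(u,x)]=f(u)-f(x)-\ip{g(x)}{u-x}.
\end{align*}

\begin{assumption}[Mean lower curvature]\label{ass_curv}
There is $l\ge0$ such that $\E[B_\xi(u,x)_-]\le\frac l2\|u-x\|^2$ for all $u\in X$ and $x\in\intX$.
\end{assumption}

The ratio $2B_\xi(u,x)/\|u-x\|^2$ is the sample curvature that \cite{LLX} bounds from above in order to choose stepsizes. Assumption~\ref{ass_curv} restricts only its negative part. It holds with $l=0$ for convex sample functions, and with $l=\E[l(\xi)]$ when $\cF(\cdot,\xi)$ is $l(\xi)$-weakly convex. It implies $B(u,x)\ge-\frac l2\|u-x\|^2$, and for a deterministic oracle it is exactly this condition. In particular, $g(x)$ is a subgradient when $f$ is convex, and $g(x)=\nabla f(x)$ when $f$ is differentiable.

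For example, let $\cF(x,\xi)=\frac12\|Ax-b\|^2+\phi(x,\xi)+R(x)$, where $\phi(\cdot,\xi)$ is convex and $\sigma$-Lipschitz and $R$ is $l$-weakly convex. Both assumptions then hold, however large $\|A\|$ is.

In Subsections~\ref{sub_method} and \ref{sub_analysis} we also assume that $f$ is $\mu$-strongly convex for some $\mu>0$:
\begin{equation}\label{sc}
B(u,x)\ge\tfrac\mu2\|u-x\|^2,\qquad \forall u\in X,\ x\in\intX.
\end{equation}
Subsection~\ref{sub_opt} removes this condition.

\subsection{The VR-CP method}\label{sub_method}

The method rests on the following property of gradient differences.

\begin{lemma}\label{lem_cut}
Suppose that Assumptions~\ref{ass_var}--\ref{ass_curv} and \eqref{sc} hold. For all $x,y\in\intX$ and $u\in X$,
\[
\E\big[\ip{\cG(x,\xi)-\cG(y,\xi)}{u-x}_+\big]\le\big(1+\tfrac{3l}\mu\big)B(u,y)+\tfrac{3l}\mu B(u,x).
\]
\end{lemma}
\begin{proof}
The definition of $B_\xi$ gives the three-point identity
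\[
\ip{\cG(x,\xi)-\cG(y,\xi)}{u-x}=B_\xi(u,y)-B_\xi(u,x)-B_\xi(x,y).
\]
The positive part of the right side is at most $B_\xi(u,y)+B_\xi(u,y)_-+B_\xi(u,x)_-+B_\xi(x,y)_-$. By Assumption~\ref{ass_curv}, its mean is at most
\[
B(u,y)+\tfrac l2\big(\|u-y\|^2+\|u-x\|^2+\|x-y\|^2\big)\le B(u,y)+\tfrac{3l}2\big(\|u-y\|^2+\|u-x\|^2\big).
\]
The claim now follows from \eqref{sc}.
\end{proof}

Take $l=0$ and $u=x^*$. The lemma says that the cut through $x$ built from a \emph{single} sample misses $x^*$ by at most $B(x^*,y)$ on average. Since only the mean violation is controlled, we penalize points beyond the cut instead of discarding them. The localization set of the center of gravity method is thereby replaced by a log-concave density.

Algorithm~\ref{alg_main} runs in epochs. Epoch $s$ has an anchor $y$, an estimate $h$ of $g(y)$, and a total stepsize $W_s$ to spend.

\begin{algorithm}[ht]
\caption{Variance-reduced cutting plane (VR-CP) method}\label{alg_main}
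\begin{algorithmic}
\State \textbf{Input}: number of epochs $S$, parameters $\alpha,\gamma,\kappa$, and sequences $\{W_s\}$, $\{T_s\}$.
\State Let $p^{(0)}$ be the uniform density on $X$, and let $y_0$ be the center of gravity of $X$.
\For{$s=1,\dots,S$}
\State Set $y=y_{s-1}$, and let $h$ be the average of $\cG(y,\xi)$ over $T_s$ new samples.
\State Set $p_1(u)\propto p^{(s-1)}(u)\exp(-\mu W_s\|u-y\|^2/16)$ and $t=1$.
\While{$\sum_{j<t}\eta_j<W_s$}
\State With $m_t,\Sigma_t$ the mean and covariance of $p_t$, choose $x_t\in\intX$ and $H_t$ such that
\begin{equation}\label{moments}
\|x_t-m_t\|_{\Sigma_t^{-1}}\le\kappa,\qquad \Sigma_t\preceq H_t\preceq2\Sigma_t.
\end{equation}
\State Draw $\bar\xi_t$, set $v_t=\cG(x_t,\bar\xi_t)$, and take
\begin{equation}\label{step}
\eta_t=\min\Big\{\frac{\gamma}{\|v_t\|_{H_t}},\ \frac{W_s}{T_s},\ W_s-\sum_{j<t}\eta_j\Big\}.
\end{equation}
\State Draw $\xi_t$, set $w_t=\cG(x_t,\xi_t)$ and $d_t=w_t-\cG(y,\xi_t)$, and define
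\begin{equation}\label{loss}
\ell_t(u)=\ip{w_t}{u-x_t}+\alpha\ip{d_t}{u-x_t}_++\alpha|\ip{h}{u-y}|.
\end{equation}
\State Set $p_{t+1}(u)\propto p_t(u)\exp(-\eta_t\ell_t(u))$ and $t\leftarrow t+1$.
\EndWhile
\State Set $p^{(s)}=p_t$. Set $y_s=x_j$ with probability $\eta_j/W_s$, for $j<t$.
\EndFor
\State \textbf{Output}: $y_S$.
\end{algorithmic}
\end{algorithm}

The first term of \eqref{loss} is an ordinary stochastic gradient step. The other two shrink the density in the directions $d_t$ and $h$, whose sum approximates $w_t$. We call an iteration \emph{cutting} if $\eta_t=\gamma/\|v_t\|_{H_t}$. Cutting iterations account for the dimension term of the complexity, and the others for the noise term. The separate sample $\bar\xi_t$ makes $\eta_t$ independent of $\xi_t$.

For a target accuracy $\epsilon\in(0,V]$, let $S$ be the smallest integer such that
\begin{equation}\label{defS}
\Lambda:=\log(2^S/n)\ge1\qquad\text{and}\qquad 8V\Lambda e^{-\Lambda}\le\epsilon.
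\end{equation}
The other parameters are
\begin{equation}\label{params}
\begin{gathered}
W_s=\frac{2^s}{V}\quad(s\ge0),\qquad \alpha=\frac{\mu}{12(\mu+l)},\qquad \gamma=\frac{\alpha}{750},\\
\kappa=\min\Big\{\frac\gamma3,\ \frac{n\Lambda}{515\,\sigma\sqrt{W_S/\mu}}\Big\},\qquad
T_s=1+\Big\lfloor\frac{30\,\sigma\sqrt{W_s/\mu}}{\kappa}\Big\rfloor.
\end{gathered}
\end{equation}

\subsection{Convergence analysis}\label{sub_analysis}

We use two published facts. First, a real log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies
\begin{equation}\label{lv}
\Prob(Y\ge0)\ge1/e,\qquad \Prob(|Y|>z)\le2e^{1-z}\quad(z\ge0);
\end{equation}
see \cite[Section 5]{LV}. Second, a $\beta$-strongly log-concave density has covariance $\Sigma\preceq I/\beta$ \cite{BL}.

The tail bound in \eqref{lv} gives $\E|Y|^k\le2e\,k!$. Hence, for $|\theta|\le1/12$,
\begin{equation}\label{mgf1}
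\E e^{\theta Y}\le1+\tfrac{\theta^2}2+2e\sum_{k\ge3}|\theta|^k\le e^{\theta^2}.
\end{equation}
Next, let $U$ be $\beta$-strongly log-concave with mean $m$. The Hessian of $v\mapsto\log\E e^{\ip v{U-m}}$ is the covariance of an exponential tilt of $U$, and every such tilt is $\beta$-strongly log-concave. Therefore
\begin{equation}\label{mgf2}
\log\E e^{\ip v{U-m}}\le\|v\|^2/(2\beta),\qquad\forall v\in\R^n.
\end{equation}

The next lemma shows that the two penalties in \eqref{loss} remove more mass than the linear term creates, up to errors that depend only on the noise and on $\kappa$.

\begin{lemma}\label{lem_mass}
Let $U$ have a $\beta$-strongly log-concave density with mean $m$ and covariance $\Sigma$, and let $\|x-m\|_{\Sigma^{-1}}\le\kappa\le10^{-3}$. Let $\alpha\in(0,1]$, $\eta>0$ and $v,w,d,h,y\in\R^n$. Define
\[
P(u):=\ip d{u-x}_++|\ip h{u-y}|,\qquad Z:=\E\exp\big(-\eta\ip w{U-x}-\eta\alpha P(U)\big).
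\]
If $a:=\eta\|v\|_\Sigma\le\alpha/750$, then
\[
\log Z\le-a^2+\kappa^2+\frac{\eta^2}{\beta}\big(2\|w-v\|^2+10\|d+h-v\|^2\big).
\]
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{anti}
\Prob\big(P(U)\ge\|d+h\|_\Sigma/12\big)\ge1/5.
\end{equation}
We may assume $d+h\ne0$. Suppose that $\|d\|_\Sigma\ge\|d+h\|_\Sigma/2$, and let $Y=\ip d{U-m}/\|d\|_\Sigma$. Then $\ip d{U-x}\ge\|d\|_\Sigma(Y-\kappa)$. By \eqref{lv} and the density bound,
\[
\Prob(Y\ge\tfrac16+\kappa)\ge\tfrac1e-\tfrac16-\kappa\ge\tfrac15.
\]
Otherwise $\|h\|_\Sigma\ge\|d+h\|_\Sigma/2$. The variable $\ip h{U-y}/\|h\|_\Sigma$ has density at most $1$, so its absolute value is at least $1/6$ with probability at least $2/3$. This proves \eqref{anti}.

Put $b_1=\eta\|w-v\|/\sqrt\beta$, $b_2=\eta\|d+h-v\|/\sqrt\beta$ and $c=(a-b_2)_+$. Since $\Sigma\preceq I/\beta$, we have $\eta\|d+h\|_\Sigma\ge c$ and $\eta\|w\|_\Sigma\le a+b_1$. By \eqref{anti},
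\begin{equation}\label{gain}
\tfrac13\log\E e^{-3\eta\alpha P(U)}
\le-\tfrac1{15}\big(1-e^{-\alpha c/4}\big)
\overset{(i)}\le-\tfrac{\alpha c}{75}
\overset{(ii)}\le-10c^2
\overset{(iii)}\le-5a^2+10b_2^2.
\end{equation}
Here step (i) uses $1-e^{-z}\ge0.8z$ on $[0,0.4]$, step (ii) uses $c\le a\le\alpha/750$, and step (iii) uses $a^2\le2c^2+2b_2^2$. H\"older's inequality with three equal exponents now gives
\begin{align*}
\log Z&\le\eta\ip w{x-m}+\tfrac13\log\E e^{-3\eta\ip v{U-m}}+\tfrac13\log\E e^{-3\eta\ip{w-v}{U-m}}+\tfrac13\log\E e^{-3\eta\alpha P(U)}\\
&\le\kappa(a+b_1)+3a^2+\tfrac32b_1^2-5a^2+10b_2^2,
\end{align*}
by \eqref{mgf1}, \eqref{mgf2} and \eqref{gain}. Finally, $\kappa(a+b_1)\le a^2+\frac12b_1^2+\kappa^2$.
\end{proof}

We measure progress against the uniform distribution $Q$ on $x^*+e^{-\Lambda}(X-x^*)$. Let $\bar u$ be its mean. By convexity of $f$ and a comparison of volumes,
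\begin{equation}\label{Q}
\epsilon_Q:=\int f\,dQ-f^*\le e^{-\Lambda}V=\frac n{W_S},\qquad \KL(Q\|p^{(0)})=n\Lambda.
\end{equation}
The quality of a point $x\in\intX$ is measured by
\begin{equation}\label{r}
r(x):=\epsilon_Q+\ip{g(x)}{x-\bar u}=f(x)-f^*+\int B(u,x)\,dQ(u).
\end{equation}
The second expression and \eqref{sc} show that
\begin{equation}\label{rprop}
f(x)-f^*\le r(x),\qquad \frac\mu2\int\|u-x\|^2dQ(u)\le\int B(u,x)\,dQ(u)\le r(x).
\end{equation}
Thus $r(x)$ measures the progress of a gradient step at $x$, and it also bounds the cost of using $x$ as an anchor. The potential
\[
\Psi_s:=\KL(Q\|p^{(s)})+\tfrac34W_s\,r(y_s)\ge0
\]
balances these two roles. Let $N_s$ be the number of iterations in epoch $s$, and $C_s$ the number of cutting iterations. At most $T_s$ iterations have $\eta_t=W_s/T_s$, and the third term in \eqref{step} ends the epoch. Hence
\begin{equation}\label{count}
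N_s\le C_s+T_s+1\le C_s+2T_s.
\end{equation}

The following proposition gives the main recursion.

\begin{proposition}\label{prop_rec}
Suppose that Assumptions~\ref{ass_var}--\ref{ass_curv} and \eqref{sc} hold, and use the parameters \eqref{params}. Then every epoch ends almost surely, and
\begin{equation}\label{rec}
\E[\Psi_s]+\tfrac{\gamma^2}4\E[C_s]\le\E[\Psi_{s-1}]+\tfrac{13}{12}W_s\epsilon_Q+5\kappa^2T_s.
\end{equation}
\end{proposition}
\begin{proof}
Fix $s$ and drop it from $W_s$, $T_s$, $N_s$ and $C_s$. Write $\delta=h-g(y)$ and $K_t=\KL(Q\|p_t)$. Until the last step, we condition on the earlier epochs and on $h$. Each $\ell_t$ is convex, so every $p_t$ is $\beta$-strongly log-concave with $\beta=\mu W/8$. The choice of $T$ gives
\begin{equation}\label{Tprop}
\frac{W\sigma^2}{\mu T^2}\le\frac{\kappa^2}{900}.
\end{equation}
The Gaussian factor defining $p_1$ is at most $1$, and so is its integral against $p^{(s-1)}$. By \eqref{rprop},
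\begin{equation}\label{K1}
K_1\le\KL(Q\|p^{(s-1)})+\tfrac18Wr(y).
\end{equation}
With $Z_t=\int e^{-\eta_t\ell_t}p_t$, the update of the density gives
\begin{equation}\label{Kid}
K_{t+1}=K_t+\eta_t\int\ell_t\,dQ+\log Z_t.
\end{equation}
Let $\E_t$ denote expectation over $(\bar\xi_t,\xi_t)$ given the past. We bound the last two terms of \eqref{Kid} in turn.

\emph{The loss under $Q$.} We have $\ip{g(y)}{u-y}=[f(u)-f^*]-[f(y)-f^*+B(u,y)]$, and both brackets are nonnegative. Also, $|\ip\delta{u-y}|\le\frac1{2\mu}\|\delta\|^2+\frac\mu2\|u-y\|^2$. Therefore \eqref{r} and \eqref{rprop} give
\[
\int|\ip h{u-y}|\,dQ(u)\le\epsilon_Q+2r(y)+\frac{\|\delta\|^2}{2\mu}.
\]
By \eqref{r}, Lemma~\ref{lem_cut} and \eqref{rprop},
\begin{align*}
\E_t\int\ip{w_t}{u-x_t}\,dQ(u)&=\epsilon_Q-r(x_t),\\
\E_t\int\ip{d_t}{u-x_t}_+\,dQ(u)&\le\big(1+\tfrac{3l}\mu\big)r(y)+\tfrac{3l}\mu r(x_t).
\end{align*}
Note that $3\alpha(1+l/\mu)=1/4$ and $\alpha\le1/12$. Given the past, $\eta_t$ depends only on $\bar\xi_t$ and $\ell_t$ only on $\xi_t$. Hence
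\begin{equation}\label{lossQ}
\E_t\Big[\eta_t\int\ell_t\,dQ\Big]\le\E_t[\eta_t]\Big(-\tfrac34r(x_t)+\tfrac14r(y)+\tfrac{13}{12}\epsilon_Q+\tfrac1\mu\|\delta\|^2\Big).
\end{equation}

\emph{The normalizing constant.} By \eqref{moments} and \eqref{step}, $a_t:=\eta_t\|v_t\|_{\Sigma_t}\le\gamma$. Moreover $a_t^2\ge\frac{\gamma^2}2\chi_t$, where $\chi_t$ is the indicator of a cutting iteration. Write $d_t+h-v_t=\zeta_t+\delta$, where
\[
\zeta_t=[w_t-g(x_t)]-[\cG(y,\xi_t)-g(y)]-[v_t-g(x_t)].
\]
Assumption~\ref{ass_var} and the independence of $\xi_t$ and $\bar\xi_t$ give $\E_t\|\zeta_t\|^2\le5\sigma^2$ and $\E_t\|w_t-v_t\|^2\le2\sigma^2$. Since $\eta_t\le W/T\le W$, the ratio $\eta_t^2/\beta$ is at most $8W/(\mu T^2)$ and also at most $8\eta_t/\mu$. Lemma~\ref{lem_mass} therefore yields
\begin{align}
\E_t\big[\log Z_t+\tfrac{\gamma^2}2\chi_t\big]
&\le\kappa^2+\frac{8W}{\mu T^2}\,\E_t\big[2\|w_t-v_t\|^2+20\|\zeta_t\|^2\big]+\frac{160}\mu\|\delta\|^2\,\E_t[\eta_t]\notag\\
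&\le2\kappa^2+\frac{160}\mu\|\delta\|^2\,\E_t[\eta_t],\label{logZ}
\end{align}
where the last step uses \eqref{Tprop} and $8\cdot104\le900$.

\emph{Summation over the epoch.} Let $\Theta=\frac14r(y)+\frac{13}{12}\epsilon_Q+\frac{161}\mu\|\delta\|^2$. Combining \eqref{Kid}, \eqref{lossQ} and \eqref{logZ}, we obtain, on the event $\{t\le N\}$,
\[
\E_t\big[K_{t+1}+\tfrac34\eta_tr(x_t)+\tfrac{\gamma^2}2\chi_t\big]\le K_t+\Theta\,\E_t[\eta_t]+2\kappa^2.
\]
This event is determined by the past. We may thus sum up to $\tau=\min\{N,k\}$ for a fixed integer $k$. We have $\sum_{t\le\tau}\eta_t\le W$ and, as in \eqref{count}, $\tau\le\sum_{t\le\tau}\chi_t+2T$. Since $2\kappa^2\le\gamma^2/4$,
\[
\E\Big[K_{\tau+1}+\tfrac34\sum_{t\le\tau}\eta_tr(x_t)+\tfrac{\gamma^2}4\sum_{t\le\tau}\chi_t\Big]\le K_1+W\Theta+4\kappa^2T.
\]
All terms on the left are nonnegative. Letting $k\to\infty$ shows that $C$, and hence $N$, is almost surely finite. By Fatou's lemma, the inequality also holds with $\tau=N$. The rule for choosing $y_s$ gives $\E[\sum_{t\le N}\eta_tr(x_t)]=W\,\E[r(y_s)]$. With \eqref{K1}, we arrive at
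\[
\E\big[\Psi_s+\tfrac{\gamma^2}4C\big]\le\KL(Q\|p^{(s-1)})+\tfrac38Wr(y)+\tfrac{13}{12}W\epsilon_Q+\tfrac{161}\mu W\|\delta\|^2+4\kappa^2T.
\]
Because $W=2W_{s-1}$, the first two terms on the right add up to $\Psi_{s-1}$. We now remove the conditioning. Since $\E\|\delta\|^2\le\sigma^2/T$, \eqref{Tprop} gives $\frac{161}\mu W\,\E\|\delta\|^2\le\kappa^2T$, and \eqref{rec} follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm_main}
Suppose that Assumptions~\ref{ass_var}--\ref{ass_curv} and \eqref{sc} hold, and let $0<\epsilon\le V$. Algorithm~\ref{alg_main} with the parameters \eqref{defS}--\eqref{params} satisfies $\E[f(y_S)]-f^*\le\epsilon$. Its expected number of oracle calls is
\[
\cO\Big(\big(1+\tfrac l\mu\big)^2\,n\log\frac{2V}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
We first bound $\Psi_0$. By the Minkowski--Radon theorem, the center of gravity of a convex body in $\R^n$ satisfies $y_0+(y_0-u)/n\in X$ for all $u\in X$. Taking $u=\bar u$ and applying the subgradient inequality at $y_0$ gives $\ip{g(y_0)}{y_0-\bar u}\le nV$. Thus $W_0r(y_0)\le n+1$, and \eqref{Q} gives $\Psi_0\le n\Lambda+\frac32n$.

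Next, $\sum_{s=1}^SW_s\epsilon_Q\le2n$ by \eqref{Q}, and $S=(\Lambda+\log n)/\log2\le2n\Lambda$. Summing a geometric series gives
\begin{equation}\label{sumT}
\sum_{s=1}^ST_s\le S+\frac{103\,\sigma}{\kappa}\sqrt{W_S/\mu}.
\end{equation}
By the choice of $\kappa$, it follows that $5\kappa^2\sum_sT_s\le(10\kappa^2+1)n\Lambda$. Summing \eqref{rec} and using $\Lambda\ge1$, we obtain
\begin{equation}\label{total}
\tfrac34W_S\,\E[r(y_S)]+\tfrac{\gamma^2}4\sum_{s=1}^S\E[C_s]\le\big(1+\tfrac32+\tfrac{13}6+10\kappa^2+1\big)n\Lambda\le6n\Lambda.
\end{equation}
By \eqref{rprop} and \eqref{defS}, $\E[f(y_S)]-f^*\le8n\Lambda/W_S=8V\Lambda e^{-\Lambda}\le\epsilon$.

It remains to count the calls. We have $8ze^{-z}>1$ on $[1,2]$, so $\epsilon\le V$ forces $\Lambda>2$. The integer $S-1$ thus satisfies the first condition in \eqref{defS} and must violate the second. Hence $16V\Lambda e^{-\Lambda}>\epsilon$. Together with $\Lambda\le e^{\Lambda/2}$, this gives
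\[
W_S\le16n\Lambda/\epsilon,\qquad \Lambda\le2\log(16V/\epsilon).
\]
Put $\Gamma=\sigma^2W_S/(\mu n\Lambda)\le16\sigma^2/(\mu\epsilon)$. The definition of $\kappa$ yields
\[
\frac\sigma\kappa\sqrt{W_S/\mu}\le\frac3\gamma\sqrt{n\Lambda\Gamma}+515\,\Gamma=\cO\Big(\frac{n\Lambda}{\gamma^2}+\Gamma\Big).
\]
By \eqref{count}, epoch $s$ makes $T_s+3N_s\le7T_s+3C_s$ calls. In view of \eqref{sumT} and \eqref{total}, the expected total is $\cO(n\Lambda/\gamma^2+\Gamma)$. Since $1/\gamma=9000(1+l/\mu)$, the proof is complete.
\end{proof}

\begin{remark}
Averaging the oracle over $b$ samples divides $\sigma^2$ by $b$ and, by Jensen's inequality, preserves Assumption~\ref{ass_curv}. Suppose that $l\le\mu$ and take $b=1+\lfloor\sigma^2/(\mu\epsilon n\Lambda)\rfloor$. The number of calls keeps its order, while the expected number of iterations becomes $\cO(n\log(2V/\epsilon))$, as for the noiseless center of gravity method.
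\end{remark}

\begin{remark}
Condition \eqref{moments} requires no oracle calls, since $p_t$ is known explicitly up to normalization. Its tolerances allow the moments to be estimated by a log-concave sampler \cite{LV}. We do not analyze the arithmetic cost or the failure probability of such an implementation.
\end{remark}

\subsection{Optimal complexity for convex sample functions}\label{sub_opt}

We now remove strong convexity and compare the result with the lower bounds.

\begin{theorem}\label{thm_convex}
(a) Suppose that $f$ is convex, $0<\epsilon\le V$, and Assumptions~\ref{ass_var}--\ref{ass_curv} hold with $l\le\epsilon/D_X^2$. In particular, this covers convex sample functions. Then VR-CP, applied to a regularized problem, returns $\hat x$ with $\E[f(\hat x)]-f^*\le\epsilon$. Its expected number of oracle calls is
\[
\cO\Big(n\log\frac{2V}\epsilon+\frac{\sigma^2D_X^2}{\epsilon^2}\Big).
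\]
(b) There is a universal $c_0>0$ with the following property. Let $X$ be a cube and $\epsilon\le c_0V$. Consider a randomized method that may evaluate $\cF$ and $\cG$ for each sample at any number of points. Suppose that it has expected error at most $\epsilon$ on all instances with convex sample functions, range at most $V$ and variance at most $\sigma^2$. Then on some such instance its expected number of evaluations is
\[
\Omega\Big(n\log\frac{2V}\epsilon+\frac{\sigma^2D_X^2}{\epsilon^2}\Big).
\]
\end{theorem}
\begin{proof}
(a) Let $\mu=\epsilon/D_X^2$, and add $\frac\mu2\|x-y_0\|^2$ to every sample function. Both assumptions are preserved, \eqref{sc} holds, and the range is at most $2V$. The added term lies in $[0,\epsilon/2]$. The claim follows from Theorem~\ref{thm_main} with accuracy $\epsilon/2$.

(b) Both lower bounds are classical \cite{NY}, and we only check that they apply to our oracle. On $[-1,1]^n$, there is a family of convex functions that are $1$-Lipschitz in the maximum norm, with an exact first-order oracle, such that the following holds for all $\epsilon'$ below a universal constant. Every randomized method that finds an $\epsilon'$-minimizer with probability $3/4$ makes $\Omega(n\log(1/\epsilon'))$ calls in expectation on some member of the family \cite{NY,BGP}. These functions have range at most $2$. We map the cube onto $X$, multiply the functions by $V/2$, and take $\cF=f$. By Markov's inequality, the given method has error at most $4\epsilon$ with probability at least $3/4$. Taking $\epsilon'=8\epsilon/V$ gives the first term.

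For the second term, assume $\sigma>0$, center $X$ at the origin, and let $v$ be a unit vector along a main diagonal. Take $\cF(x,\xi)=\xi\ip vx$ with $\xi\sim\mathcal N(\pm\theta,\sigma^2)$ and $\theta=16\epsilon/D_X$. The range is $16\epsilon\le V$. If $\pm\ip v{\hat x}\ge0$, the error is at least $8\epsilon$, so this event has probability at most $1/8$. Let $N$ bound the expected number of evaluations on both instances. Stopping the method after $\lfloor8N\rfloor$ evaluations gives a test for the sign with error probability at most $1/4$ under each hypothesis. The test uses at most $8N$ samples, so Pinsker's inequality gives $1/2\le\sqrt{8N}\,\theta/\sigma$. Hence $N=\Omega(\sigma^2D_X^2/\epsilon^2)$. The larger of the two lower bounds is at least half their sum.
\end{proof}

Compared with \eqref{batched}, Theorem~\ref{thm_convex} saves a factor $\min\{n,\sigma^2D_X^2/\epsilon^2\}$, up to logarithms, when $\epsilon\le\sigma D_X$. Once $\sigma^2D_X^2/\epsilon^2\ge n\log(2V/\epsilon)$, a problem with arbitrary convex samples needs, up to a constant, no more oracle calls than a linear one.

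\section{Variance-reduced cutting planes for nonconvex stochastic optimization}\label{sec_nonconvex}

In this section $f$ need not be convex. Algorithm~\ref{alg_prox} has two phases, and each calls VR-CP on strongly convex subproblems. The first is an inexact proximal point method, as in \cite{DG}. The second is the recursive regularization of Allen-Zhu \cite{AZ}; see also \cite{Foster,LOZ}. Both reductions are known, and the gain comes from Theorem~\ref{thm_main}.

Given $\epsilon>0$, set
\begin{equation}\label{params2}
\begin{gathered}
\bar l=\max\Big\{l,\frac\epsilon{D_X}\Big\},\qquad k=\Big\lceil\frac{64\,\bar l^{\,2}D_X^2}{\epsilon^2}\Big\rceil,\qquad \nu=\frac{\epsilon^2}{128\,\bar l},\\
J=\max\{0,\lceil\log_2(L/\bar l)\rceil\},\qquad \mu_j=2^j\bar l,\qquad \nu_j=\frac{\epsilon^2}{72(J+1)^2\mu_j}.
\end{gathered}
\end{equation}
We write $\mbox{VR-CP}(\psi,\mu,\nu)$ for the output of Algorithm~\ref{alg_main} on the objective $\psi$, with modulus $\mu$, accuracy $\nu$ and range bound $V'=V+2(L+\bar l)D_X^2$.

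\begin{algorithm}[ht]
\caption{Proximal VR-CP method}\label{alg_prox}
\begin{algorithmic}
\State \textbf{Input}: $z_0\in X$ and the parameters \eqref{params2}.
\For{$i=0,\dots,k$}
\State Set $\phi_i=f+\bar l\,\|\cdot-z_i\|^2$ and $z_{i+1}=\mbox{VR-CP}(\phi_i,\bar l,\nu)$.
\EndFor
\State Draw $R$ uniformly from $\{1,\dots,k\}$ and set $\psi_0=\phi_R$.
\For{$j=0,\dots,J$}
\State Set $\hat x_j=\mbox{VR-CP}(\psi_j,\mu_j,\nu_j)$ and $\psi_{j+1}=\psi_j+\frac{\mu_j}2\|\cdot-\hat x_j\|^2$.
\EndFor
\State \textbf{Output}: $\hat x_J$.
\end{algorithmic}
\end{algorithm}

Let $z_i^+$ be the minimizer of $\phi_i$ over $X$. The vector $2\bar l(z_i-z_i^+)$ is the gradient at $z_i$ of the Moreau envelope of \eqref{prob} with parameter $1/(2\bar l)$. Its norm is the standard stationarity measure for nonsmooth weakly convex problems \cite{DD}.

\begin{theorem}\label{thm_nonconvex}
Suppose that Assumptions~\ref{ass_var}--\ref{ass_curv} hold, and let $\Lambda_L$ be as in \eqref{unified}.

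(a) With no smoothness assumption, and with $L$ replaced by $0$ in $V'$, the first phase of Algorithm~\ref{alg_prox} satisfies $\E\|2\bar l(z_R-z_R^+)\|^2\le\epsilon^2/4$. Its expected number of oracle calls is
\[
\cO\Big(\Big(n\Lambda_0+\frac{\sigma^2}{\epsilon^2}\Big)\Big(1+\frac{l^2D_X^2}{\epsilon^2}\Big)\Big).
\]

(b) If $\nabla f$ is $L$-Lipschitz on $X$ with $L>0$, then $\E\|g_X(\hat x_J)\|^2\le\epsilon^2$. The expected number of oracle calls is
\[
\cO\Big(n\Lambda_L^2+\frac{\sigma^2\Lambda_L^3}{\epsilon^2}+\frac{n\Lambda_L\,l^2D_X^2}{\epsilon^2}+\frac{l^2D_X^2\sigma^2}{\epsilon^4}\Big).
\]
\end{theorem}
\begin{proof}
Each subproblem adds a known convex quadratic to the sample functions, which preserves both assumptions. The function $\phi_i$ is $\bar l$-strongly convex and $\psi_j$ is $\mu_j$-strongly convex, and these moduli are at least $l$. The added quadratic is at most $\bar lD_X^2$ in the first phase, and at most $\mu_JD_X^2\le2(L+\bar l)D_X^2$ in the second. So $V'$ bounds every range. All accuracies are at most $\epsilon^2/\bar l\le\bar lD_X^2\le V'$. Theorem~\ref{thm_main} therefore applies to each call, conditionally on the past.

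(a) The first call gives $\E[f(z_1)]\le\phi_0(x^*)+\nu\le f^*+\bar lD_X^2+\nu$. For $i\ge1$, strong convexity of $\phi_i$ and $\phi_i(z_i)=f(z_i)$ give
\[
\E[f(z_{i+1})]\le\E[\phi_i(z_i^+)]+\nu\le\E[f(z_i)]-\tfrac{\bar l}2\,\E\|z_i-z_i^+\|^2+\nu.
\]
Summing over $i=1,\dots,k$ and using $f(z_{k+1})\ge f^*$, we obtain
\begin{equation}\label{moreau}
\E\|2\bar l(z_R-z_R^+)\|^2\le\frac{8\bar l}k\big(\bar lD_X^2+(k+1)\nu\big)\le\frac{\epsilon^2}8+16\,\bar l\nu=\frac{\epsilon^2}4.
\end{equation}
There are $k+1=\cO(1+l^2D_X^2/\epsilon^2)$ calls of VR-CP. Each costs $\cO(n\Lambda_0+\sigma^2/\epsilon^2)$ in expectation, since $\log(2V'/\nu)=\cO(\Lambda_0)$.

(b) Inequality \eqref{moreau} still holds, and so does the count above with $\Lambda_L$ in place of $\Lambda_0$. Let $q_j$ minimize $\psi_j$ over $X$, so that $q_0=z_R^+$, and let $\Delta_j=\|\hat x_j-q_j\|$. Strong convexity gives
\begin{equation}\label{Delta}
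\E[\mu_j^2\Delta_j^2]\le2\mu_j\nu_j=\frac{\epsilon^2}{36(J+1)^2}.
\end{equation}
The point $q_{j+1}$ is the image of $\hat x_j$ under a proximal map of $\psi_j$ on $X$, and $q_j$ is a fixed point of this map. Firm nonexpansiveness gives $\|q_{j+1}-q_j\|\le\Delta_j$ and $\|q_{j+1}-\hat x_j\|\le\Delta_j$. Consequently, for $j<J$,
\[
\|q_J-\hat x_j\|\le\sum_{i=j}^{J-1}\Delta_i,\qquad \|q_J-z_R\|\le\|z_R^+-z_R\|+\sum_{i=0}^{J-1}\Delta_i.
\]
Write $\nabla\psi_J(q_J)=\nabla f(q_J)+\omega$, where $\omega=2\bar l(q_J-z_R)+\sum_{j<J}\mu_j(q_J-\hat x_j)$. Since $2\bar l+\sum_{j\le i}\mu_j\le3\mu_i$,
\[
\|\omega\|\le2\bar l\,\|z_R^+-z_R\|+3\sum_{i<J}\mu_i\Delta_i.
\]
Optimality of $q_J$ means that $q_J=\Pi_X(q_J-(\nabla f(q_J)+\omega)/L)$. Because $\Pi_X$ is nonexpansive, $\nabla f$ is $L$-Lipschitz and $L\le\mu_J$,
\[
\|g_X(\hat x_J)\|\le3L\Delta_J+\|\omega\|\le2\bar l\,\|z_R^+-z_R\|+3\sum_{i=0}^J\mu_i\Delta_i.
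\]
By Minkowski's inequality, \eqref{moreau} and \eqref{Delta}, the root mean square of the right side is at most $\epsilon/2+\epsilon/2$.

Finally, $J+1=\cO(\Lambda_L)$ and $\log(2V'/\nu_j)=\cO(\Lambda_L)$. The second phase therefore costs $(J+1)\,\cO(n\Lambda_L+\sigma^2(J+1)^2/\epsilon^2)$ calls in expectation. Adding the two phases completes the proof.
\end{proof}

For convex samples, part (b) reduces to $\widetilde\cO(n+\sigma^2/\epsilon^2)$. The corresponding dimension-free bound, proved in \cite{Foster} for unconstrained problems, is $\widetilde\cO(\sqrt{LD/\epsilon}+\sigma^2/\epsilon^2)$, where $D$ bounds the initial distance to a minimizer. Up to logarithms, our bound is smaller when $\sqrt{LD/\epsilon}$ exceeds both $n$ and $\sigma^2/\epsilon^2$. For $l>0$, using batched cutting planes in Algorithm~\ref{alg_prox} would give a leading term $\widetilde\cO(n\,l^2D_X^2\sigma^2/\epsilon^4)$. Theorem~\ref{thm_nonconvex} removes the dimension and all logarithms from this term.

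\section{Concluding remarks}\label{sec_conc}

We showed that the difference of two gradients of one sample function can serve as a cut, with an expected error that depends on neither the noise level nor the upper curvature. For convex samples that can be queried twice, the resulting VR-CP method attains the sum of the classical lower bounds for deterministic and for noisy linear optimization. Under a bound on the mean lower curvature of the samples, it also gives a unified complexity for stationary points in which the upper curvature appears only in logarithms.

Several limitations remain. Our results say nothing about oracles that never reuse a sample, which is the model of \cite{MOSZ}. We prove optimality only in the convex setting of Theorem~\ref{thm_convex}, and we do not claim that \eqref{unified} is tight. The method takes $\sigma$, $l$ and $V$ as inputs, its constants are large, and each iteration needs the approximate moments of a log-concave density. It would be valuable to find a version with inexpensive iterations that estimates its parameters along the way, as the auto-conditioned methods of \cite{LLX} do for the upper curvature.

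\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{BGP} G. Braun, C. Guzm\'an, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63:4709--4724, 2017.

\bibitem{CLY} D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \emph{AISTATS}, 2024.

\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.

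\bibitem{DG} D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. \emph{SIAM J. Optim.}, 29:1908--1930, 2019.

\bibitem{Foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.

\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.

\bibitem{GZ} E. Gladin and K. Zainullina. Ellipsoid method for convex stochastic optimization in small dimension. \emph{Computer Research and Modeling}, 13, 2021.

\bibitem{HEK} D. van der Hoeven, T. van Erven, and W. Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.

\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.

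\bibitem{Lan12} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133:365--397, 2012.

\bibitem{LLX} G. Lan, T. Li, and Y. Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291.

\bibitem{LOZ} G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

\bibitem{Levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6:286--290, 1965.

\bibitem{LiPan} J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. \emph{NeurIPS}, 2025.

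\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19:1574--1609, 2009.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Newman} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12:395--398, 1965.

\bibitem{AllDim} Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288.

\end{thebibliography}
\end{document}
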